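# Three Rates for Estimating Concept Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Xia (2026) measure concept shift by averaging label discrepancies over the entropic optimal transport coupling of two covariate distributions. With $N$ samples per domain and regularization $\beta$, their analysis of the plug-in estimator gives an error of order $\beta^{-1/2}N^{-1/(2d)}$. We determine how far this can be improved. For Lipschitz labeling functions on $[0,1]^d$, $d\ge3$, we find the minimax risk for every $N$ and every $\beta\le1$, up to logarithmic factors. The risk decays first like $N^{-1/4}$, then like $N^{-(d+3)/(4d+4)}$, and like $N^{-1/2}$ only once $N\ge\beta^{-5d}$. The plug-in estimator is optimal throughout. The upper bound rests on a stability inequality that depends on the distance transported. The lower bound comes from a Euclidean configuration whose concept shift is a magnified copy of an $\ell_1$ distance.

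## 1 Introduction

A learning bound under distribution shift is useful only if its terms can be estimated. The bound of Chen and Xia (2026) has two shift terms. The X shift is an entropic transport cost between the covariate distributions. The $\gamma^*$-Y|X shift compares labels along the optimal coupling $\gamma^*$. Chen and Xia recommend a small $\beta$ to keep the bound tight, so the estimation error must be understood jointly in $N$ and $\beta$.

Leung, Okada and Wong (2026) recently did this for the transport cost and for the density of $\gamma^*$. Two questions remain for the concept shift:

- **Achievability.** Is the error much smaller than the general stability of $\gamma^*$ suggests, and when does it become parametric?
- **Optimality.** The concept shift is a single Lipschitz integral of $\gamma^*$, so lower bounds for the whole density do not apply. Could another estimator beat the plug-in rule?

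We answer both. Up to powers of $\log(N/\beta)$, the minimax risk is the following function $\Psi(N,\beta)$.

| Regime | Sample size | $\Psi(N,\beta)$ |
|---|---|---|
| trivial | $N\le\beta^{-d}$ | $1$ |
| I | $\beta^{-d}\le N\le\beta^{-(3d-2)}$ | $(N\beta^d)^{-1/4}$ |
| II | $\beta^{-(3d-2)}\le N\le\beta^{-5d}$ | $\big(N^{d+3}\beta^{d^2+7d-4}\big)^{-1/(4d+4)}$ |
| III | $N\ge\beta^{-5d}$ | $(N\beta^{3d-2})^{-1/2}$ |

The mechanism is that a small error in the marginals can travel along a long alternating chain of transport edges, changing the mass of every edge. An edge of length $r$ changes a Lipschitz label by at most $r$, and it occupies a tube of width $\sqrt{\beta r}$. Long edges therefore matter more, but short edges allow longer chains. The worst length is about $1$ in regime I, decreases through regime II, and is about $\beta$ in regime III.

**Contributions.**

- We prove a stability inequality for entropic couplings that is sensitive to the distance transported.
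- We construct marginals that attain it, up to logarithms, at every length scale.
- We deduce matching upper and lower bounds in all regimes. The lower bound holds even when the target distribution is known and both domains use the known label $y=x_1$.

Section 2 fixes the setting. Section 3 gives the deterministic results and Section 4 the statistical ones. The appendices contain related work and all proofs.

## 2 Preliminary

### 2.1 Problem Setup

Let $\mathcal X=[0,1]^d$ with the Euclidean norm, and let $d\ge3$, $0<\beta\le1$, $N\ge2$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$.

The source and target covariates $x,z$ have laws $\mu,\nu$. Labels lie in $[0,1]$ and have conditional laws $\mathcal D^S_{Y|x}$ and $\mathcal D^T_{Y|z}$. Let $\gamma^*$ minimize
$$\int\|x-z\|\,d\gamma+\beta H(\gamma\mid\mu\otimes\nu)$$
over couplings of $\mu$ and $\nu$, where $H$ is relative entropy.

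We observe independent samples $(X_i,Y_i^S)_{i\le N}$ and $(Z_j,Y_j^T)_{j\le N}$. Let $\hat\gamma$ be the optimal coupling of the empirical laws $\hat\mu,\hat\nu$.

**Definition 2.1 ($\gamma^*$-Y|X Shift and Its Estimator; Chen and Xia, 2026).**
$$S_{Cpt}^{\gamma^*}=\int W_1\big(\mathcal D^S_{Y|x},\mathcal D^T_{Y|z}\big)\,d\gamma^*(x,z),\qquad \hat S_{Cpt}=\sum_{i,j}|Y_i^S-Y_j^T|\,\hat\gamma_{ij}.$$

Let $\mathcal P$ be the class of pairs of domains whose conditional laws are 1-Lipschitz on $\mathcal X$ for $W_1$. The marginals $\mu,\nu$ are arbitrary. Let $\mathcal P_{det}\subset\mathcal P$ be the subclass with deterministic labels, and put
$$R(N,\beta)=\inf_{\hat T}\ \sup_{\mathcal P_{det}}\ \mathbb E\big|\hat T-S_{Cpt}^{\gamma^*}\big|.$$

Let $\phi(x,z)$ be the mean distance between independent source and target labels drawn at $x$ and $z$. Then $\int\phi\,d\gamma^*=S_{Cpt}^{\gamma^*}+\Delta$, where $\Delta\ge0$ is the bias identified by Chen and Xia. It vanishes on $\mathcal P_{det}$.

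We use throughout the parameter $a=(N\beta^d)^{-1/2}$, in terms of which
$$\Psi=\min\Big\{1,\ \sqrt a,\ \sqrt a\,(a\beta^{1-d})^{1/(d+1)},\ a\beta^{1-d}\Big\}.$$
Regimes I, II and III are $\beta^{d-1}\le a\le1$, $\ \beta^{2d}\le a\le\beta^{d-1}$, and $a\le\beta^{2d}$.

### 2.2 Existing Theory

Following Eckstein and Nutz (2022), Chen and Xia (Lemma 4.4) use
$$W_1(\gamma^*,\hat\gamma)\le D+C\sqrt{D/\beta},\qquad D=W_1(\mu,\hat\mu)+W_1(\nu,\hat\nu).$$
Since $\mathbb ED\le CN^{-1/d}$, this gives an error of order $a^{1/d}$.

**Remark.** The density of $\gamma^*$ can be estimated with squared Hellinger error $O(a)$ (Leung et al., 2026). That corresponds to the rate $\sqrt a$ of regime I. It gives neither the faster rates of regimes II and III nor any lower bound for the concept shift.

### 2.3 Entropic Optimal Transport

We use the standard description of the optimizer (Nutz, 2021; Stromme, 2023). Its density with respect to $\mu\otimes\nu$ is
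$$p(x,z)=\exp\frac{f(x)+g(z)-\|x-z\|}{\beta},\qquad \int p(x,\cdot)\,d\nu=\int p(\cdot,z)\,d\mu=1, \tag{1}$$
where $f,g$ are 1-Lipschitz and the identities hold for all $x,z\in\mathcal X$. We normalize $f(0)=0$, so that $|f|,|g|\le C$. Hats denote the same objects for $\hat\mu,\hat\nu$.

**Definition 2.2 (Gibbs Matrix).** For finite $U,V\subset\mathcal X$, a *Gibbs matrix* on $U\times V$ has entries $\exp\big(\alpha(x)+\alpha'(z)-\|x-z\|/\beta\big)$ for some functions $\alpha,\alpha'$. Its total mass is arbitrary.

For a matrix $\xi$, we write $\xi_S,\xi_T$ for its marginals and put $b(\xi)=\|\xi_S\|_1+\|\xi_T\|_1$. Here $\|\cdot\|_1$ is the sum of the absolute entries.

## 3 Theoretical Results

### 3.1 Stability at Each Transport Length

Call a rectangle $A\times B$ *flat* if $\|x-z\|$ is within $20\beta$ of some function $c_1(x)+c_2(z)$ on it. Call a set $E\subset\mathcal X^2$ *$\eta$-monotone* if all $(x,z),(x',z')\in E$ satisfy
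$$\|x-z\|+\|x'-z'\|\le\|x-z'\|+\|x'-z\|+\eta.$$

**Lemma 3.1 (Flat Rectangles).** If $\xi$ is the difference of two Gibbs matrices on $U\times V$, then $|\xi|(A\times B)\le C\,b(\xi)$ for every flat rectangle $A\times B$.

**Lemma 3.2 (Tube Covering).** Let $E$ be $\Lambda\beta$-monotone with $\Lambda\ge1$, and let $\beta\le r\le\sqrt d$. The pairs in $E$ with $r\le\|x-z\|\le2r$ can be covered by $Cr^{-d}(\Lambda r/\beta)^{(d-1)/2}$ flat rectangles.

Together, the two lemmas give the following inequality.

**Theorem 3.3 (Length-Weighted Stability).** Let $\xi$ be the difference of two Gibbs matrices on $U\times V$. Then $\|\xi\|_1\le C\beta^{-d}b(\xi)$. If $E\subset U\times V$ is $\Lambda\beta$-monotone with $\Lambda\ge1$, then for every $r\in[\beta,1]$,
$$\sum_{(x,z)\in E:\ \|x-z\|\ge r}\|x-z\|\,|\xi(x,z)|\le C\Big(\frac{\Lambda}{r\beta}\Big)^{(d-1)/2}b(\xi).$$

**Remark.** Edges longer than $r$ can thus magnify a marginal error by at most about $(r\beta)^{-(d-1)/2}$. No assumption is made on the masses or on the shape of the supports.

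### 3.2 Magnifying an $\ell_1$ Distance

The next theorem attains this magnification. The quantity being magnified is a nonsmooth function of about $\beta^{-d}$ unknown masses.

**Theorem 3.4 (Magnification).** There is $L_0=L_0(d)$ with the following property. Let $L\ge\max\{L_0,\log(1/\beta)\}$ be an integer, let $r\le L^{-2}$, and let $m$ be an even integer with
$$L^2\le m\le\sqrt{r/(\beta L^5)}.$$
Put $n=r^{-d}m^{d-1}$. Then there exist:

- finitely supported laws $\mu_0,\nu$ on $\mathcal X$;
- an even number $K\asymp(\beta L^5)^{-d}$ of atoms $p_1,\dots,p_K$ of $\mu_0$, of common mass $w$, with $cL^{-2}\le wK\le1$;
- numbers $S_0$ and $G\ge cnr$,

such that the following holds. Let $\theta\in\mathbb R^K$ satisfy $\sum_i\theta_i=0$ and $\|\theta\|_\infty\le cn^{-2}$. Let $\gamma^*_\theta$ be the entropic optimal coupling of $\mu_\theta=\mu_0+w\sum_i\theta_i\delta_{p_i}$ and $\nu$. Then $S(\theta)=\int|x_1-z_1|\,d\gamma^*_\theta$ satisfies
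$$\big|S(\theta)-S_0-Gw\|\theta\|_1\big|\le Cw\|\theta\|_1+e^{-3dL}. \tag{2}$$

**Remark.** When both domains use the label $y=x_1$, the concept shift is $S(\theta)$. For the largest admissible $m$, the factor $nr$ equals $(r\beta)^{-(d-1)/2}$ up to powers of $L$, matching Theorem 3.3.

## 4 Statistical Results

### 4.1 Upper Bound for the Plug-in Estimator

We compare $\hat\gamma$ with $\tilde\gamma=p\cdot(\hat\mu\otimes\hat\nu)$, the population density evaluated on the sample. Both are Gibbs matrices.

**Lemma 4.1 (Sampling Error).** Let $a\le1$ and $\xi=\hat\gamma-\tilde\gamma$. Then
$$\mathbb E\,b(\xi)\le Ca,\qquad \mathbb E\|\xi\|_1\le C\sqrt a,\qquad \mathbb E\Big|\hat S_{Cpt}-\int\phi\,d\gamma^*-\int\phi\,d\xi\Big|\le\frac{C}{\sqrt N}.$$

**Theorem 4.2 (Upper Bound).** For all $N\ge2$ and $0<\beta\le1$,
$$\sup_{\mathcal P}\ \mathbb E\big|\hat S_{Cpt}-S_{Cpt}^{\gamma^*}-\Delta\big|\le C(\log N)^{(d-1)/2}\,\Psi(N,\beta).$$

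### 4.2 Lower Bound for Every Estimator

**Theorem 4.3 (Lower Bound).** For all $N\ge2$ and $0<\beta\le1$, there is a target law $\nu$ such that, with the label $y=x_1$ in both domains,
$$\inf_{\hat T}\ \sup_\mu\ \mathbb E\big|\hat T-S_{Cpt}^{\gamma^*}\big|\ge c\,\big(\log(N/\beta)\big)^{-C}\,\Psi(N,\beta).$$
The same bound holds with Bernoulli$(x_1)$ labels in both domains.

**Remark.** The Bernoulli labels are Lipschitz in total variation. The lower bound therefore also holds under the hypotheses of Chen and Xia's Theorem 4.5.

**Corollary 4.4 (Minimax Risk).** Up to powers of $\log(N/\beta)$, we have $R(N,\beta)\asymp\Psi(N,\beta)$, and $\hat S_{Cpt}$ attains this risk.

**Remark.** Chen and Xia suggest that high dimension harms the transport cost more than the coupling. In the worst case the order is reversed. For $a\le1$ the cost can be estimated with error $O(\beta a)$ (Leung et al., 2026, Theorem 1.1), whereas $\Psi\ge a$. In regime III the two rates differ by the factor $\beta^{-d}$.

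## 5 Conclusion

The guarantee $a^{1/d}$ for the concept shift estimator improves to $\Psi$, and no estimator improves on $\Psi$ by more than logarithmic factors. We have not optimized these factors. Because they involve $N$, our bounds do not identify the limiting constant when $\beta$ is fixed and $N\to\infty$. We also do not treat $d\le2$, and the risk may be smaller for marginals with regular densities.

## References

- Caffarelli, L., Feldman, M., and McCann, R. (2002). Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* 15.
- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Chen, H. and Xia, L. C. (2026). General quantification of covariate and concept shifts. arXiv:2609.11918.
- Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.
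- Eckstein, S. and Nutz, M. (2022). Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. arXiv:2110.06798.
- González-Sanz, A. and Hundrieser, S. (2023). Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745.
- Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Leung, P. K., Okada, R., and Wong, S. L.-H. (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.
- Nutz, M. (2021). *Introduction to Entropic Optimal Transport.* Lecture notes.
- Rigollet, P. and Stromme, A. J. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.
- Stromme, A. J. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.

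## A Related Work

For fixed $\beta$, integrals of the empirical coupling converge at the parametric rate (Rigollet and Stromme, 2022; González-Sanz and Hundrieser, 2023). The table lists results for the distance cost that track $\beta$ polynomially, for $a\le1$ and without logarithms.

| Work | Quantity | Upper bound | Minimax lower bound |
|---|---|---|---|
| Chen and Xia (2026) | concept shift | $a^{1/d}$ | none |
| Stromme (2023) | density, empirical $L^1$ | $\sqrt{a/\beta}$ | none |
| Leung et al. (2026) | cost | $\beta a$ | $\beta a$ |
| Leung et al. (2026) | density, squared Hellinger | $a$ | $a$, if $\beta\le c/\log N$ |
| This paper | concept shift | $\Psi$ | $\Psi$ |

The proofs borrow several ideas.

- The comparison with $\tilde\gamma$ and the second-moment bound on $p$ follow Stromme (2023), and the dyadic argument follows Dudley (1969). The second bound of Lemma 4.1 is an in-sample analogue of the upper bound in Theorem 1.3 of Leung et al.
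- Inequality (9) below adapts inequality (3.9) of Leung et al.
- Lemma 3.2 rests on an approximate form of the Lipschitz regularity of transport ray directions (Caffarelli, Feldman and McCann, 2002).
- Lemma 3.1 adapts the classical level-set proof that a unit electrical current is at most one on each edge. The trees in Section C.4 adapt the H-tree layout of circuit design.
- Moment matching for $\ell_1$ functionals is due to Lepski, Nemirovski and Spokoiny (1999). See also Cai and Low (2011) and Jiao, Han and Weissman (2018).

## B Technical Tools

Besides (1), Pinsker's inequality and the Efron–Stein inequality, we use one result.

**Lemma B.1 (Moment Matching; Cai and Low, 2011, Lemma 1).** For every even $k\ge2$ there are laws $\lambda_0,\lambda_1$ on $[-1,1]$ with equal moments up to order $k$ and $\int|t|\,d\lambda_1-\int|t|\,d\lambda_0=2\delta_k$. Here $\delta_k$ is the error of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree at most $k$. By Bernstein's theorem, $\delta_k\ge c/k$.

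## C Full Proofs

### C.1 Proof of Lemma 3.1

The ratio of two Gibbs matrices has the form $F(x)/F'(z)$. Hence $\xi(x,z)=k(x,z)\big(F(x)-F'(z)\big)$ for a Gibbs matrix $k$.

**Step 1: level sets.** For $t\in\mathbb R$, let $E_t$ be the set of pairs for which $t$ lies weakly between $F(x)$ and $F'(z)$. We have
$$\sum_{x,z}\big(\operatorname{sgn}(F(x)-t)-\operatorname{sgn}(F'(z)-t)\big)\,\xi(x,z)\le b(\xi).$$
Every summand is nonnegative, and on $E_t$ it is at least $|\xi(x,z)|$. Thus $|\xi|(E_t)\le b(\xi)$.

**Step 2: medians.** By flatness, on $A\times B$ we have $k(x,z)\asymp M\,P(x)Q(z)$ for some $M>0$ and probability vectors $P,Q$. Let $t'$ be a $Q$-median of $F'$, and let $t$ be a $P$-median of $F$.

For each $x$, with $Q$-probability at least $1/2$ we have $(x,z)\in E_{t'}$, and then $|F(x)-F'(z)|\ge|F(x)-t'|$. Step 1 gives $M\,\mathbb E_P|F-t'|\le Cb(\xi)$. Symmetrically, $M\,\mathbb E_Q|F'-t|\le Cb(\xi)$.

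Since $t$ is a median of $F$, we also have $|t-t'|\le2\,\mathbb E_P|F-t'|$. The triangle inequality now gives $M\,\mathbb E_{P\otimes Q}|F-F'|\le Cb(\xi)$, which is the claim. ∎

### C.2 Proof of Lemma 3.2

Put $\varepsilon=\sqrt{\beta r}\le r$. Partition $\mathcal X$ into equal cubes with diameter between $r/40$ and $r/20$. Only $O(r^{-d})$ products $Q\times Q'$ of these cubes contain a pair under consideration. Fix such a product and one such pair in it, and let $\Pi$ be the perpendicular bisector of that pair.

Every pair under consideration in $Q\times Q'$ can be written as $x=o-su$, $z=o+tu$, with $o\in\Pi$, $\|u\|=1$ and $s,t\in[r/4,2r]$. Sort the crossing points $o$ into $O((r/\varepsilon)^{d-1})$ cells of diameter at most $\varepsilon$.

**Step 1: directions in one cell are close.** Take two pairs in one cell, the second marked by primes. Put $v=o'-o$ and $\vartheta=\|u-u'\|$. Then
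$$z'-x=su+t'u'+v,\qquad \|su+t'u'\|^2=(s+t')^2-st'\vartheta^2.$$
The inequality $\|y\|\le(\|y\|^2+\lambda^2)/(2\lambda)$ with $\lambda=s+t'$ gives
$$\|z'-x\|\le s+t'-\frac{r\vartheta^2}{16}+\frac{su+t'u'}{s+t'}\cdot v+\beta.$$
Similarly,
$$\|z-x'\|\le s'+t-\frac{r\vartheta^2}{16}-\frac{s'u'+tu}{s'+t}\cdot v+\beta.$$
The two vectors multiplying $v$ are convex combinations of $u$ and $u'$, so they differ by at most $\vartheta$. Adding the inequalities and using monotonicity gives $r\vartheta^2/8\le\vartheta\varepsilon+(\Lambda+2)\beta$. Hence $\vartheta\le C\sqrt\Lambda\,\varepsilon/r$.

**Step 2: flatness.** Split each cell into $O(\Lambda^{(d-1)/2})$ classes, within each of which directions differ by at most $\varepsilon/r$. For one class, let $A$ and $B$ be its sets of first and second points. Choose a pair in the class, with direction $u_0$.

All points of $A\cup B$ lie within $3\varepsilon$ of the line through this pair. For $x\in A$ and $z\in B$ we also have $(z-x)\cdot u_0\ge0.9r$. Therefore
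$$0\le\|x-z\|-(z-x)\cdot u_0\le\frac{(6\varepsilon)^2}{1.8r}=20\beta,$$
so $A\times B$ is flat. Multiplying the three counts proves the lemma. ∎

### C.3 Proof of Theorem 3.3

If $A$ has diameter at most $\beta$, then $A\times V$ is flat. Since $O(\beta^{-d})$ such sets cover $U$, Lemma 3.1 gives the first bound.

By Lemmas 3.1 and 3.2, the pairs in $E$ with length in $[2^jr,2^{j+1}r]$ contribute at most $C\big(\Lambda/(2^jr\beta)\big)^{(d-1)/2}b(\xi)$ to the sum. Summing over $j\ge0$ gives the second bound. ∎

### C.4 Proof of Theorem 3.4

We build a family of balls whose centers will be the atoms. Transport will take place almost entirely between tangent source and target balls. Two trees of balls collect the positive and the negative parts of $\theta$. The only route between the trees is a long coiled path, which must therefore carry the flow $w\|\theta\|_1/2$.

Put $h=\beta L^4$. The hypotheses give $\beta L^5\le L^{-6}$, $r\ge10h$ and $n\le\beta^{-d}\le e^{dL}$. We take $L_0$ large whenever needed. The *gap* between two balls is the distance between their centers minus the sum of their radii.

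**Step 1: two interleaved trees.** Put $\ell_j=\frac1{10}\big(\frac{1-1/L}{2}\big)^j$ and $\omega_j=\ell_j/(1000L)$. Let $J$ be the largest integer with $\omega_J\ge10h$. Then $1\le J\le2L$ and $2^{-J}\asymp\ell_J\asymp\beta L^5$. Set $K=2^{dJ}$.

Start from the level-0 interval $I_0=[0.2,0.3]$. From each level-$j$ interval $I$, remove the open middle part of length $\ell_j/L$. This leaves two level-$(j+1)$ intervals. The two trisection points $c^0(I),c^1(I)$ of the removed part are the *marks* of $I$. A mark of level $j$ is at distance at least $\ell_j/(3L)$ from every other mark.

Split the box $I_0^d$ in this way along coordinate $1$, then $2,\dots,d$, and repeat $J$ times. This gives a binary tree of boxes with $K$ leaves. For a box $B=I_1\times\dots\times I_d$ and $\iota\in\{0,1\}$, put
$$v_B^\iota=\big(c^\iota(I_1),\dots,c^\iota(I_d)\big).$$
*Tree $\iota$* joins $v_B^\iota$ to $v_{B'}^\iota$ by a segment whenever $B'$ is a child of $B$. The segment is axis-parallel. We give it *width* $\omega_j$ if the interval being split has level $j$. The roots are denoted $v^0,v^1$.

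The two segments leaving $v_B^\iota$ lie in $B$ and point in opposite directions. They avoid all grandchildren of $B$, because they lie in the removed part of the coordinate that is split next. So segments of one tree meet only at common endpoints. Since $d\ge3$, segments from different trees are both constant in some coordinate, where they take different marks. So the trees are disjoint.

In each leaf box $Q$, join $v_Q^0$ to $v_Q^1$ by a *link* of $d$ segments of width $\omega_J$, changing the coordinates in the order $1,d,2,\dots,d-1$. The only tree segments that meet $Q$ arrive at $v_Q^0$ and $v_Q^1$ parallel to $e_d$. Hence the link meets the trees only at its ends.

**Step 2: the main path.** Attach a segment of length $0.1$ to $v^0$ in direction $e_d$, and another to $v^1$ in direction $-e_d$. Call these the *leads*.

Take a grid of spacing $100r$ filling $[0.5,0.8]^d$, and a Hamiltonian path that sweeps its lines parallel to $e_3$ one after another. Join the ends of this path to the leads by $O(1)$ axis-parallel segments of length at least $c$. Choose them so that the resulting path is simple and its disjoint segments are at least $100r$ apart. Also keep them at distance at least $c$ from $I_0^d$ and from any lead they do not touch. This is the *main path*, oriented from $v^0$ to $v^1$. Its segments have width $r$, and its length is $O(r^{1-d})$.

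Write $\omega_e$ for the width of a segment $e$. For a vertex $v$, let $\omega_v$ be the largest width at $v$. Let $\bar\omega_e$ be the larger value of $\omega_v$ at the two ends of $e$. Then
$$\operatorname{length}(e)\ge20\bar\omega_e,\qquad \operatorname{dist}(e,e')\ge20\max\{\bar\omega_e,\bar\omega_{e'}\}\quad\text{for disjoint }e,e'. \tag{3}$$
Indeed, a tree or link segment of width $\omega_j$ has $\bar\omega_e\le3\omega_j$. The coordinates of its endpoints are marks at distance at least $\ell_j/(9L)$ from all other marks. Disjoint axis-parallel segments have disjoint projections on some axis, which gives (3) for these segments. A lead is at distance at least $\ell_0/(3L)$ from all non-root boxes, by its first coordinate, and from the segments at the other root, by its second. The remaining cases hold by the choice of the main path.

**Step 3: a coil.** Put $s=r/(100\sqrt d\,m)$, so that $s^2/(10r)\ge h$. Consider the grid of parameters
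$$q=(\rho,q_3,\dots,q_d)\in\{r,r-s,\dots,r-ms\}\times\{0,s,\dots,ms\}^{d-2}.$$
Fix a Hamiltonian path of the layer $q_3=0$ that starts at $(r,0,\dots,0)$. Traverse the layers $q_3=0,s,\dots,(m-1)s$ along it, alternately forwards and backwards, and then step into the last layer. Since $m$ is even, this gives a self-avoiding path
$$q^0=(r,0,\dots,0),\ q^1,\ \dots,\ q^k=(r,ms,0,\dots,0),$$
where $k=m(m+1)^{d-2}$ is even.

For signs $\epsilon_1,\epsilon_2$, put $P^{\epsilon_1\epsilon_2}(q)=(\epsilon_1\rho,\epsilon_2\rho,q_3,\dots,q_d)\in\mathbb R^d$. If two sign patterns differ in exactly one place, the corresponding points are at distance $\rho+\rho'+\psi(q,q')$, where
$$\psi(q,q')=\sqrt{(\rho+\rho')^2+\|q-q'\|^2}-\rho-\rho'.$$
The convex hull of the grid has diameter at most $r/100$. On it,
$$\frac{\|q-q'\|^2}{5r}\le\psi(q,q')\le\frac{\|q-q'\|^2}{3r}. \tag{4}$$
By continuity, there is $\bar q^j\in[q^{j-1},q^j]$ with $\psi(q^{j-1},\bar q^j)=\psi(q^j,\bar q^j)$. Call this value $\psi_j$. By (4), $\psi_j\le s^2/(12r)$.

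The *coil* is the sequence of balls with centers $x^0,z^1,x^1,\dots,z^k,x^k$ defined as follows.

- The source ball $x^j$ has radius $\rho(q^j)$. Its center is $P^{--}(q^j)$ for even $j$ and $P^{++}(q^j)$ for odd $j$.
- The target ball $z^j$ has radius $\rho(\bar q^j)+\psi_j$. Its center is $P^{+-}(\bar q^j)$ for odd $j$ and $P^{-+}(\bar q^j)$ for even $j$.

Consecutive balls are tangent. If $i\notin\{j-1,j\}$, then $\|q^i-\bar q^j\|\ge s$, so the gap between $x^i$ and $z^j$ is at least
$$s^2/(5r)-s^2/(12r)\ge h. \tag{5}$$
Balls of the same type may overlap. The two end balls are sources of radius $r$, and $x^k=x^0+ms\,e_3$. The whole coil lies within $4r$ of $x^0$.

**Step 4: filling the segments.** The main path passes straight in direction $\pm e_3$ through $\asymp r^{-d}$ grid vertices. At each, place a translate of the coil with $x^0$ at the vertex, reflecting the third coordinate if the direction is $-e_3$. At every other vertex $v$, place a source ball of radius $\omega_v$.

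By (3), the part of a segment $e$ between its two end balls has length at least $17\omega_e$. We can fill it exactly by a row of equal tangent balls with radius in $[\omega_e/2,\omega_e]$, and we may choose the parity of their number.

- On the first segment of each link, use an even number. Starting from tree 0, label them target, *sensor*, source, target, source, and so on, ending with a target.
- On every other segment, use an odd number, alternating and beginning with a target.

A sensor counts as both a source and a target. The sensor centers are $p_1,\dots,p_K$. Each sensor has a target neighbor attached to tree 0 and a source neighbor attached to tree 1.

A tree or link segment carries $O(L)$ balls. So the paths from a sensor to the two roots have $O(L^2)$ edges and Euclidean length $O(1)$. The main path has $n'\asymp n$ edges. There are $O(e^{dL})$ balls in total.

**Step 5: gaps.** We claim:
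$$\text{a source ball and a different, non-consecutive target ball have gap at least }h. \tag{6}$$

First suppose that neither ball is in a coil.

- On disjoint segments, (6) follows from (3).
- On one segment, or on adjacent collinear segments, a ball of diameter at least $10h$ lies between them.
- In the remaining case they lie on perpendicular segments at a vertex $v$, and neither is centered at $v$. Their radii $t_i$ and distances $D_i$ from $v$ satisfy $D_i\ge\max\{2t_i,\omega_v\}$. The gap is at least $(2^{-1/2}-\frac12)(D_1+D_2)\ge h$.

Now suppose that one ball is in a coil. If the other is in the same coil, use (5). If it is in another coil, or off the two segments at the coil, use (3).

It remains to treat the balls on those two segments. All coil centers lie in the slab bounded by the hyperplanes through $x^0$ and $x^k$ orthogonal to $e_3$. The row ball tangent to $x^0$ is a target, of radius $t\le r$. Every other coil source has radius at most $r$, and its center is at distance at least $s$ from $x^0$. Its gap to that target is therefore at least
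$$\sqrt{(r+t)^2+s^2}-(r+t)\ge s^2/(5r)\ge h.$$
The same argument applies at $x^k$. All further balls on the two segments stay at distance at least $2r$ from the slab, while coil radii are at most $1.01r$. This proves (6).

**Step 6: the marginals and a candidate coupling.** Let $U$ and $V$ be the source and target centers, so that each sensor has a copy in both. Consecutive non-sensor balls form a tree $\mathcal T$, since every link is cut at its sensor.

Define $\pi_0$ on $U\times V$ as follows. Give each edge of the main path mass $1/(2n')$. For each $i$, give $(p_i,p_i)$ mass $w$, and add $w$ to every edge on the paths from the two neighbors of $p_i$ to their respective roots. Choose $w$ to make the total mass one. Then $cL^{-2}\le wK\le1$. Let $\mu_0,\nu$ be the marginals of $\pi_0$.

To *route* an amount along a path, add it to the edges crossed from source to target and subtract it from the others. Obtain $\pi_\theta$ from $\pi_0$ by three kinds of routing:

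1. If $\theta_i\ge0$, route $w\theta_i$ from the source copy of $p_i$, through its target neighbor, to $v^0$.
2. Route $\eta=w\|\theta\|_1/2$ from $v^0$ to $v^1$ along the main path.
3. If $\theta_i<0$, route $w|\theta_i|$ from $v^1$, through the source neighbor of $p_i$, to the target copy of $p_i$ and then to its source copy.

Since $\sum_i\theta_i=0$, the marginals of $\pi_\theta$ are $\mu_\theta$ and $\nu$. Off the main path its entries are nonnegative because $\|\theta\|_\infty\le1$. On the main path they equal
$$\frac{1\pm2n'\eta}{2n'},\qquad\text{where }2n'\eta\le n'\|\theta\|_\infty\le\frac1{2n'}, \tag{7}$$
provided the constant in $\|\theta\|_\infty\le cn^{-2}$ is small. Hence $\pi_\theta$ is a coupling.

It is supported on a spanning tree $\mathcal T_\theta$ of the disjoint union of $U$ and $V$. This tree consists of $\mathcal T$, the edges $(p_i,p_i)$, and, for each sensor, the one edge to a neighbor used in routing 1 or 3.

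**Step 7: the entropic coupling is close to $\pi_\theta$.** Let $u$ equal the radius at a non-sensor source and minus the radius at a non-sensor target. At a sensor $p_i$ of radius $t$, put $u=t$ if $\theta_i\ge0$ and $u=-t$ otherwise. Define $\sigma(x,z)=\|x-z\|-u(x)+u(z)$. Then
$$\sigma=0\ \text{ on }\mathcal T_\theta,\qquad \sigma\ge h\ \text{ off }\mathcal T_\theta. \tag{8}$$
The first statement is tangency. For the second, $\sigma$ is at least the gap, so (6) covers all pairs except a sensor and its unused neighbor. For that pair, $\sigma=2t\ge h$.

Put $\kappa=e^{-8dL}$. As $\mathcal T_\theta$ is a tree, there are $\alpha,\alpha'$ with $\alpha(x)+\alpha'(z)=\log\max\{\pi_\theta(x,z),\kappa\}$ on its edges. For any pair, $\alpha(x)+\alpha'(z)$ is the alternating sum of these logarithms along the tree path from $x$ to $z$.

That path has $O(L^2)$ edges off the main path, and each contributes at most $8dL$. Its edges on the main path are consecutive, so by (7) they contribute at most $\log(2n')+C$ in total. Thus $\alpha(x)+\alpha'(z)\le CL^3$ for all pairs.

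The Gibbs matrix $M=\exp(\alpha+\alpha'-\sigma/\beta)$ dominates $\pi_\theta$ entrywise. By (8),
$$\|M\|_1-1\le Ce^{dL}\kappa+Ce^{2dL+CL^3-L^4}\le e^{-6dL}.$$
The function $\log(M/\gamma_\theta^*)$ is a function of $x$ plus a function of $z$. Since $\pi_\theta$ and $\gamma^*_\theta$ have the same marginals,
$$H(\pi_\theta\mid\gamma^*_\theta)\le\sum\pi_\theta\log\frac M{\gamma_\theta^*}=\sum\gamma_\theta^*\log\frac M{\gamma_\theta^*}\le\|M\|_1-1. \tag{9}$$
By Pinsker's inequality, $S(\theta)$ is within $e^{-3dL}$ of $\int|x_1-z_1|\,d\pi_\theta$.

**Step 8: the magnification factor.** Put $S_0=\int|x_1-z_1|\,d\pi_0$. Routings 1 and 3 use paths of length $O(1)$, so they change this integral by $O(w\|\theta\|_1)$. Routing 2 changes it by $2G\eta=Gw\|\theta\|_1$, where $2G$ is defined as the alternating sum of $|x_1-z_1|$ along the main path.

In a coil, each step from source to target flips the first sign and contributes at least $1.98r$. Each step from target to source keeps the first sign and subtracts at most $s$. So each coil contributes at least $kr$. The edges outside coils have total length $O(r^{1-d})$. Therefore
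$$2G\ge cr^{1-d}m^{d-1}-Cr^{1-d}\ge c'nr,$$
because $m\ge L^2$ is large. This proves (2). ∎

### C.5 Proof of Lemma 4.1

**Step 1: marginal error.** Let $Q$ have diameter at most $\beta$ and $\mu(Q)>0$. By (1), $p(\cdot,z)$ varies by a factor of at most $e^2$ on $Q$, so $p\le e^2/\mu(Q)$ on $Q\times\mathcal X$. Hence $\int_{Q\times\mathcal X}p^2\,d(\mu\otimes\nu)\le e^2$. Summing over a partition of $\mathcal X$ gives
$$\int p^2\,d(\mu\otimes\nu)\le C\beta^{-d}. \tag{10}$$
Now
$$\xi_S=\frac1N\sum_i\Big(1-\frac1N\sum_jp(X_i,Z_j)\Big)\delta_{X_i}.$$
By (1) and (10), each bracket has second moment at most $Ca^2$. The same holds for $\xi_T$, so $\mathbb E\,b(\xi)\le Ca$.

**Step 2: Lipschitz test functions.** For a set $Q$, put $F_Q(z)=\int_Qp(x,z)\,d\hat\mu(x)$. Then $\xi_S(Q)=\int F_Q\,d(\nu-\hat\nu)$. Condition on the source sample, and then use $\int_Qp(x,z)\,d\mu(x)\le1$. This gives
$$\mathbb E\,\xi_S(Q)^2\le\frac1N\,\mathbb E\int F_Q^2\,d\nu\le\frac1N\Big(\mu(Q)+\frac1N\int_{Q\times\mathcal X}p^2\,d(\mu\otimes\nu)\Big).$$
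Let $\mathcal Q_j$ be the dyadic partition of side $2^{-j}$. By (10), $a\le1$ and Cauchy–Schwarz,
$$\mathbb E\sum_{Q\in\mathcal Q_j}|\xi_S(Q)|\le C2^{jd/2}N^{-1/2}.$$
Choose $j_0\ge0$ with $2^{-j_0}\asymp\beta$. Let $F$ be 2-Lipschitz with $|F|\le C$, and telescope its piecewise constant approximations on $\mathcal Q_0,\dots,\mathcal Q_{j_0}$:
$$\Big|\int F\,d\xi_S\Big|\le C\sum_{j=0}^{j_0}2^{-j}\sum_{Q\in\mathcal Q_j}|\xi_S(Q)|+C\beta\|\xi_S\|_1.$$
The right side does not depend on $F$. As $d\ge3$, its expectation is at most $C\beta a$. The same holds for $\xi_T$.

**Step 3: total error.** By (1) and Step 2,
$$\mathbb E\int\log\frac{\hat p}p\,d\xi=\frac1\beta\,\mathbb E\Big[\int(\hat f-f)\,d\xi_S+\int(\hat g-g)\,d\xi_T\Big]\le Ca.$$
For $s,t>0$ we have $(s-t)\log(s/t)\ge(s-t)^2/(s+t)$. Also $\mathbb E\|\hat\gamma+\tilde\gamma\|_1=2$. Cauchy–Schwarz gives $\mathbb E\|\xi\|_1\le C\sqrt a$.

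**Step 4: remaining terms.** Given the covariates, $\hat S_{Cpt}$ has mean $\int\phi\,d\hat\gamma$, and changing one label changes it by at most $1/N$. By Efron–Stein, its conditional variance is $O(1/N)$.

The quantity $\int\phi\,d\tilde\gamma$ is a two-sample U-statistic with kernel $\phi p$ and mean $\int\phi\,d\gamma^*$. By (1), both one-variable conditional means of the kernel lie in $[0,1]$. By (10), its variance is at most $2/N+C\beta^{-d}/N^2\le C/N$. These two estimates give the last bound. ∎

### C.6 Proof of Theorem 4.2

The error is at most one, so assume $a\le1$. Since $|\phi(x,z)-\phi(x,x)|\le\|x-z\|$,
$$\Big|\int\phi\,d\xi\Big|\le b(\xi)+\int\|x-z\|\,d|\xi|. \tag{11}$$
In regime I, bound the last integral by $\sqrt d\,\|\xi\|_1$ and apply Lemma 4.1.

For the other regimes, note that $\hat p\le N$ on all sample pairs. By Markov's inequality, $p\le N^4$ on all sample pairs except on an event of probability at most $N^{-2}$. That event contributes at most $N^{-2}$ to the risk, so we work outside it.

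By (1),
$$\|x-z\|+\|x'-z'\|-\|x-z'\|-\|x'-z\|=\beta\log\frac{p(x,z')\,p(x',z)}{p(x,z)\,p(x',z')},$$
and likewise for $\hat p$. Hence each of the sets of sample pairs $\{p\ge1/N\}$ and $\{\hat p\ge1/N\}$ is $(10\beta\log N)$-monotone. Outside their union, $|\xi|$ has mass at most $1/N$. Theorem 3.3 gives, for $r\in[\beta,1]$,
$$\int\|x-z\|\,d|\xi|\le r\|\xi\|_1+C\Big(\frac{\log N}{r\beta}\Big)^{(d-1)/2}b(\xi)+\frac CN.$$

In regime II, take $r=(a\beta^{1-d})^{1/(d+1)}\in[\beta,1]$. Then $r\sqrt a=(r\beta)^{-(d-1)/2}a=\Psi$.

In regime III, take $r=\beta$ and use $\|\xi\|_1\le C\beta^{-d}b(\xi)$.

In both cases, (11) and Lemma 4.1 finish the proof, since $N^{-1/2}\le a\le\Psi$. ∎

### C.7 Proof of Theorem 4.3

For either choice of labels, the concept shift is $\int|x_1-z_1|\,d\gamma^*$. Given the source covariates, the labels and the target sample carry no information about $\mu$. Put $L=\lceil\max\{L_0,\log(N/\beta)\}\rceil$, enlarging $L_0$ as needed.

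Suppose first that $\beta>L^{-12}$. Take $\nu=\delta_0$ and $\mu=(1-t)\delta_0+t\delta_{e_1}$. The shift is the Bernoulli parameter $t$, so the risk is at least $cN^{-1/2}\ge c\beta^{3d/2-1}\Psi\ge cL^{-C}\Psi$.

From now on let $\beta\le L^{-12}$. Let $r,m$ be admissible in Theorem 3.4; we choose them in Step 3.

**Step 1: two indistinguishable priors.** Take $\lambda_0,\lambda_1$ from Lemma B.1 with $k=2L$, and put
$$\tau=\min\big\{cn^{-2},\sqrt{K/(2N)}\big\}.$$
Under prior $\iota\in\{0,1\}$, draw $T_1,\dots,T_{K/2}$ independently from $\lambda_\iota$, and set $\theta_{2i-1}=-\theta_{2i}=\tau T_i$.

Condition on which pair $\{p_{2i-1},p_{2i}\}$, or which other atom, contains each source observation. The law of this information does not depend on $\theta$. The $N_i$ observations in pair $i$ are then signs with mean $\tau T_i$, and different pairs are independent. Relative to the uniform law on $\{\pm1\}^{N_i}$, their mixture has density
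$$\sum_{I\subset\{1,\dots,N_i\}}\tau^{|I|}\Big(\int t^{|I|}\,d\lambda_\iota\Big)\prod_{j\in I}\epsilon_j.$$
By orthogonality, the two mixtures for pair $i$ are within total variation distance $\big(\sum_{l>2L}\binom{N_i}l\tau^{2l}\big)^{1/2}$.

We have $\mathbb E\binom{N_i}l=\binom Nl(2w)^l\le(2N/K)^l/l!$. So the two laws of the data are within total variation distance
$$K\Big(\sum_{l>2L}\frac1{l!}\Big)^{1/2}\le0.1,$$
because $K\le Ce^{dL}$ and $L$ is large.

**Step 2: separation.** Note that $G\ge cL^4$, $K\ge cL^{6d}$ and $\tau\ge ce^{-2dL}$. Dividing (2) by $GwK\tau$ gives
$$\frac{S(\theta)-S_0}{GwK\tau}=\frac2K\sum_{i\le K/2}|T_i|+O(L^{-2}).$$
The average on the right has variance at most $2/K$, and its means under the two priors differ by at least $c/L$. By Chebyshev's inequality, there are two intervals at distance at least $cGwK\tau/L$ such that, under prior $\iota$, $S(\theta)$ lies in interval $\iota$ with probability at least $0.9$.

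Any estimator yields a test between the priors by choosing the nearer interval. By Step 1, the two error probabilities of this test sum to at least $0.9$. So under one prior, with probability at least $0.35$, the estimator errs by at least half the distance between the intervals. Its maximum risk is therefore at least
$$cGwK\tau/L\ \ge\ cL^{-C}\,nr\min\{n^{-2},a\}. \tag{12}$$

**Step 3: choice of scale.** Define $r_0$ and $m_0$ by the table, and put $n_0=r_0^{-d}m_0^{d-1}$.

| Regime | $r_0$ | $m_0$ | $n_0$ |
|---|---|---|---|
| trivial | $1$ | $1$ | $1$ |
| I | $1$ | $a^{-1/(2d-2)}$ | $a^{-1/2}$ |
| II | $(a\beta^{1-d})^{1/(d+1)}$ | $\sqrt{r_0/\beta}$ | $a^{-1/2}$ |
| III | $\beta$ | $1$ | $\beta^{-d}$ |

In every row, $\beta\le r_0\le1$, $\ 1\le m_0\le\sqrt{r_0/\beta}$, and $n_0r_0\min\{n_0^{-2},a\}=\Psi$.

Let $r$ be the point of $[\beta L^{10},L^{-2}]$ nearest to $r_0$. Let $m$ be the smallest even integer that is at least $\max\{L^2,m_0L^{-4}\}$. Since $r/\beta\ge\max\{L^{10},L^{-2}m_0^2\}$,
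$$m^2\le4\max\{L^4,m_0^2L^{-8}\}\le4L^{-6}r/\beta\le r/(\beta L^5).$$
So $r$ and $m$ are admissible. Both $r/r_0$ and $m/m_0$ lie between $L^{-C}$ and $L^C$. Hence (12) is at least $cL^{-C}\Psi$.

This proves Theorem 4.3. Corollary 4.4 follows from it and Theorem 4.2, since $\Delta=0$ on $\mathcal P_{det}$. ∎
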